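\documentclass[reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\lo}{\underline}
\newcommand{\up}{\overline}

\begin{document}

\title[Exact bounds of a multiple eigenvalue]{Exact bounds of a multiple eigenvalue from the spectra of the Hermitian parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A42, 15A03, 14M15}
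\keywords{Eigenvalue, Geometric multiplicity, Rank, Horn inequalities}

\begin{abstract}
We determine all possible positions of an eigenvalue of geometric multiplicity at least $t$ of an $n\times n$ complex matrix whose Hermitian real and imaginary parts have prescribed eigenvalues. For $t\le n/2$ the answer is an explicit finite system of polynomial inequalities of Horn type, and the case $t>n/2$ reduces to this one. The case $t=1$ is a theorem of Wielandt from 1955.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an $n\times n$ complex matrix, with Hermitian real and imaginary parts
$$\Re_A=\frac{A+A^*}{2},\qquad \Im_A=\frac{A-A^*}{2\ii}.$$
A classical problem is to locate the eigenvalues of $A$ from those of $\Re_A$ and $\Im_A$. The Bendixson--Hirsch theorem places them in a rectangle. Wielandt \cite{Wi} found the exact region for one eigenvalue, which is cut out of this rectangle by hyperbolas.

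A multiple eigenvalue has less freedom. Chen \cite{Ch}, refining the trace bounds of \cite{WS}, placed an eigenvalue of geometric multiplicity $t$ in a disc that shrinks as $t$ grows, and gave similar bounds for the eigenvalues of $\Re_A$ and $\Im_A$. This leads one to ask for the exact region for every $t$. Equivalently, how small can the rank of $X+\ii U^*YU$ be, when $X,Y$ are given Hermitian matrices and $U$ is unitary? Without the factor $\ii$, the answer follows from Thompson's interlacing theorem \cite{Th}. For other pairs of matrices, lower bounds for the rank were given in \cite{LPS,GR}. We are not aware of an earlier exact answer for $X+\ii U^*YU$ with $t\ge2$.

We give the answer for all $n$ and $t$. Hyperbolas no longer suffice: the problem turns out to contain Horn's problem on sums of Hermitian matrices, and to be governed by the same combinatorics. The main step is a deformation which turns a pair of quadratic forms on an isotropic subspace into a product of two positive matrices, without losing any of the possible spectra.

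We use the following notation. The word \emph{decreasing} allows equal entries, and inequalities and logarithms of vectors are taken entrywise. For a matrix $H$ with real spectrum, $\eig(H)$ is the decreasing list of its eigenvalues. An \emph{isometry} is a matrix $V$ with $V^*V=\Id$, and $[t]=\{1,\dots,t\}$. For decreasing $a,b\in\R^n$, let $\Lambda_t(a,b)$ be the set of all $\lambda\in\C$ for which there is a matrix $A$ with
$$\eig(\Re_A)=a,\qquad \eig(\Im_A)=b,\qquad \dim\ker(A-\lambda\Id)\ge t .$$

For a complete flag $F_1\subset\dots\subset F_t=\C^t$ and a set $I=\{i_1<\dots<i_m\}\subset[t]$, the Schubert variety $\Omega_I(F)$ consists of the $m$-dimensional subspaces $E$ with $\dim(E\cap F_{i_r})\ge r$ for all $r$. Let $\bI=(I_1,I_2,I_3,I_4)$ be four subsets of $[t]$ of the same size $m\ge1$. We call $\bI$ a \emph{Horn quadruple} of size $m$ if
$$\Omega_{I_1}(F^1)\cap\Omega_{I_2}(F^2)\cap\Omega_{I_3}(F^3)\cap\Omega_{I_4}(F^4)\ne\emptyset$$
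for all complete flags $F^1,\dots,F^4$. This means that the product of the four Schubert classes is nonzero, which is decided by the Littlewood--Richardson rule; see \cite{Fu}. Let $\cH_t$ be the set of Horn quadruples of all sizes $1,\dots,t$. It is invariant under permutations of the four sets.

\section{Main theorems}

\begin{theorem}\label{main}
Let $1\le t\le n/2$, and let $a,b\in\R^n$ be decreasing. Every point $\lambda=x+\ii y$ of $\Lambda_t(a,b)$ lies in the rectangle
$$a_{n-t+1}\le x\le a_t,\qquad b_{n-t+1}\le y\le b_t .$$
Given a point of this rectangle, choose any $k,l\in\{t,\dots,n-t\}$ with $a_{k+1}\le x\le a_k$ and $b_{l+1}\le y\le b_l$. Then $\lambda\in\Lambda_t(a,b)$ if and only if
\begin{align}
\prod_{i\in I_1}(a_{k-t+i}-x)\prod_{i\in I_2}(x-a_{k+t+1-i})
&\le\prod_{i\in I_3}(b_{t+1-i}-y)\prod_{i\in I_4}(y-b_{n-t+i}),\label{A}\\
\prod_{i\in I_1}(b_{l-t+i}-y)\prod_{i\in I_2}(y-b_{l+t+1-i})
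&\le\prod_{i\in I_3}(a_{t+1-i}-x)\prod_{i\in I_4}(x-a_{n-t+i})\label{B}
\end{align}
for every $(I_1,I_2,I_3,I_4)\in\cH_t$.
\end{theorem}

We can also say exactly how the self-commutator $AA^*-A^*A$ may behave on the eigenspace. For $i\in[t]$ put
\begin{equation}\label{boxes}
\begin{aligned}
\lo p_i&=a_{k-t+i}-x,&\qquad \up p_i&=a_i-x,\\
\lo q_i&=x-a_{k+t+1-i},&\qquad \up q_i&=x-a_{n+1-i}.
\end{aligned}
\end{equation}
These four vectors are nonnegative and decreasing. Let $\mathcal P_k(a,x)$ be the set of all lists $\eig(PQ)$, where $P,Q$ are $t\times t$ Hermitian matrices with
\begin{equation}\label{PQ}
\lo p\le\eig(P)\le\up p,\qquad \lo q\le\eig(Q)\le\up q .
\end{equation}

\begin{theorem}\label{comm}
Let $t\le n/2$, and let $\lambda=x+\ii y$, $k$, $l$ be as in Theorem \ref{main}. For $s\in\R^t$ the following are equivalent.
\begin{enumerate}
\item There are a matrix $A$ with $\eig(\Re_A)=a$, $\eig(\Im_A)=b$ and an $n\times t$ isometry $V$ such that $AV=\lambda V$ and $\eig\bigl(V^*(AA^*-A^*A)V\bigr)=4s$.
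\item $s\in\mathcal P_k(a,x)\cap\mathcal P_l(b,y)$.
\end{enumerate}
\end{theorem}

Large multiplicities reduce to Theorem \ref{main}.

\begin{theorem}\label{large}
Let $n/2<t\le n$ and $d=2t-n$. Then $x+\ii y\in\Lambda_t(a,b)$ if and only if $x$ occurs at least $d$ times in $a$, $y$ occurs at least $d$ times in $b$, and, when $t<n$, $x+\ii y\in\Lambda_{n-t}(a',b')$. Here $a',b'\in\R^{2(n-t)}$ are obtained by deleting $d$ copies of $x$ from $a$ and $d$ copies of $y$ from $b$.
\end{theorem}

The same inequalities apply to normal matrices with spectra on two crossing circles, for instance to a Hermitian matrix and a unitary matrix.

\begin{corollary}\label{circles}
Let $M,N$ be $n\times n$ normal matrices whose spectra lie on two different circles or lines, which meet at two points $\zeta,\omega\in\C$. Suppose that $\omega$ is an eigenvalue of neither matrix. The function $f(z)=(z-\zeta)/(z-\omega)$ maps the two curves to lines $w_1\R$ and $w_2\R$, where $|w_1|=|w_2|=1$. Put $a=\eig(f(M)/w_1)$ and $b=\eig(f(N)/w_2)$. Then $\rank(M-U^*NU)\le n-t$ for some unitary $U$ if and only if $0\in\Lambda_t(a,b)$.
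\end{corollary}

\section{Proofs of theorems}

The proofs rest on seven lemmas. The first collects the published results that we use. For $h=(h^1,\dots,h^4)$ with $h^\nu\in\R^t$, write $h(\bI)=\sum_{\nu=1}^4\sum_{i\in I_\nu}h^\nu_i$.

\begin{lemma}\label{known}
\leavevmode
\begin{enumerate}
\item[(i)] {\rm(\cite{Kl1,KT}; see \cite{Fu}.)} Decreasing vectors $h^1,\dots,h^4\in\R^t$ are the eigenvalue lists of four Hermitian matrices with sum zero if and only if $h(\bI)\le0$ for all $\bI\in\cH_t$, with equality for the quadruple of size $t$.
\item[(ii)] {\rm(\cite{Kl2}.)} Let $p,q,s\in\R^t$ be positive and decreasing. There are positive definite $P,Q$ such that $P,Q,PQ$ have eigenvalue lists $p,q,s$ if and only if there are Hermitian $H_1,H_2$ such that $H_1,H_2,H_1+H_2$ have eigenvalue lists $\log p,\log q,\log s$.
\item[(iii)] {\rm(\cite{FP}.)} Let $H$ be Hermitian of order $k\ge t$, with $\eig(H)=p$. The matrices $W^*HW$, where $W$ is a $k\times t$ isometry, are exactly the Hermitian matrices $P$ with $p_{k-t+i}\le\eig(P)_i\le p_i$ for all $i\in[t]$.
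\end{enumerate}
\end{lemma}

The next lemma is a form of an interpolation result of Bercovici, Li and Timotin \cite{BLT}, which builds on \cite{Fu2}. We include a proof. For $I\subset[t]$ let $\widetilde I=\{t+1-i:i\in I\}$. Operations on sets act on quadruples componentwise.

\begin{lemma}[see \cite{BLT}]\label{add}
Let $\lo h^\nu\le\up h^\nu$, $1\le\nu\le4$, be decreasing vectors in $\R^t$, and suppose that $\lo h(\bI)\le0\le\up h(\widetilde{\bI})$ for all $\bI\in\cH_t$. Then there are Hermitian matrices $H_1,\dots,H_4$ with sum zero and $\lo h^\nu\le\eig(H_\nu)\le\up h^\nu$.
\end{lemma}

\begin{proof}
For $I=\{i_1<\dots<i_m\}$ and $J\subset[m]$ put $I\circ J=\{i_j:j\in J\}$. Let $I^*$ be the complement of $\widetilde I$. Complements and reflections are always taken in the interval to which the set belongs. If $\bI\in\cH_t$ has size $m<t$, then
\begin{enumerate}
\item[(a)] $\bI\circ\bJ\in\cH_t$ for all $\bJ\in\cH_m$;
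\item[(b)] $\bI^*\in\cH_t$;
\item[(c)] $\bI\cup(\bI^c\circ\bJ)\in\cH_t$ for all $\bJ\in\cH_{t-m}$.
\end{enumerate}
Indeed, a subspace $E\in\Omega_I(F)$ has a complete flag $F'$ with $F'_r\subset F_{i_r}$, and then $\Omega_J(F')\subset\Omega_{I\circ J}(F)$. This gives (a). Passing to orthogonal complements of subspaces and flags gives (b). In (c), the quadruple is either of size $t$ or equal to $(\bI^*\circ\bJ^*)^*$.

We use induction on $t$. Let $h$ be the last point on the segment from $\lo h$ to $\up h$ at which $h(\bI)\le0$ for all $\bI\in\cH_t$. Then $h(\bI)=0$ for some $\bI\in\cH_t$; if $h=\up h$, take the quadruple of size $t$. If $\bI$ has size $t$, Lemma \ref{known}(i) finishes the proof.

Otherwise, by (a) and Lemma \ref{known}(i), the restrictions of the $h^\nu$ to the sets $I_\nu$ are the eigenvalue lists of Hermitian matrices with sum zero. Let $g\le\up g$ be the restrictions of $h$ and $\up h$ to $\bI^c$. For $\bJ\in\cH_{t-m}$ we have, by (a)--(c),
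$$g(\bJ)=h\bigl(\bI\cup(\bI^c\circ\bJ)\bigr)\le0,\qquad
\up g(\widetilde{\bJ})=\up h\bigl(\widetilde{\bI^*\circ\bJ}\bigr)\ge0 .$$
Apply the induction hypothesis to $g,\up g$ and take direct sums. The eigenvalues of the $\nu$th sum lie between $\lo h^\nu$ and $\up h^\nu$ in some order, hence also in decreasing order.
\end{proof}

We need a multiplicative version that allows zeros; compare \cite{BCDL}.

\begin{lemma}\label{mult}
Let $\lo p\le\up p$, $\lo q\le\up q$, $\lo u\le\up u$, $\lo v\le\up v$ be nonnegative decreasing vectors in $\R^t$. Suppose that for all $\bI\in\cH_t$
\begin{equation}\label{mi}
\begin{aligned}
\prod_{i\in I_1}\lo p_i\prod_{i\in I_2}\lo q_i&\le\prod_{i\in I_3}\up u_{t+1-i}\prod_{i\in I_4}\up v_{t+1-i},\\
\prod_{i\in I_1}\lo u_i\prod_{i\in I_2}\lo v_i&\le\prod_{i\in I_3}\up p_{t+1-i}\prod_{i\in I_4}\up q_{t+1-i}.
\end{aligned}
\end{equation}
Then there are positive semidefinite $P,Q,P',Q'$, whose eigenvalue lists lie between these four pairs of bounds respectively, such that $\eig(PQ)=\eig(P'Q')$.
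\end{lemma}

\begin{proof}
First suppose that all entries are positive. Apply Lemma \ref{add} with
$$\lo h^1=\log\lo p,\qquad \up h^1=\log\up p,\qquad
\lo h^3_i=-\log\up u_{t+1-i},\qquad \up h^3_i=-\log\lo u_{t+1-i},$$
and with $h^2$, $h^4$ formed in the same way from $q$, $v$. Its hypotheses are \eqref{mi}. We obtain $H_1+H_2=(-H_3)+(-H_4)$, and we apply Lemma \ref{known}(ii) to both sides.

In general, replace each zero in a lower bound by $\varepsilon^{2t+1}$ and each zero in an upper bound by $\varepsilon$. For small $\varepsilon>0$ the vectors are still decreasing, and the lower bounds are still below the upper bounds. An inequality in \eqref{mi} with nonzero left side is unchanged. In any other, the new left side is $O(\varepsilon^{2t+1})$, while the new right side is at least $\varepsilon^{2t}$. So the first case applies. Let $\varepsilon\to0$ along a sequence for which the four matrices converge.
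\end{proof}

The following observation separates the two Hermitian parts.

\begin{lemma}\label{glue}
Let $X,Y$ be $n\times n$ Hermitian matrices, let $V,V'$ be $n\times t$ isometries, and let $w$ be a non-real number with $|w|=1$.
\begin{enumerate}
\item[(i)] If $(X+wY)V=0$, then $V^*XV=V^*YV=0$ and $V^*X^2V=V^*Y^2V$.
\item[(ii)] If $V^*XV=V'^*YV'=0$ and $\eig(V^*X^2V)=\eig(V'^*Y^2V')$, then $(X+wU^*YU)V=0$ for some unitary $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrices $V^*XV$ and $V^*YV$ are Hermitian and $V^*XV+wV^*YV=0$, so both vanish. The last identity follows from $XV=-wYV$.

(ii) After multiplying $V'$ on the right by a unitary matrix, we may assume that $V^*X^2V=V'^*Y^2V'$. Then the $n\times2t$ matrices $(V,\;XV)$ and $(V',\;-wYV')$ have the same Gram matrix. Hence there is a unitary $U$ with $UV=V'$ and $UXV=-wYV'$.
\end{proof}

It remains to find the possible spectra of $V^*X^2V$ for one Hermitian matrix $X$. In the next three lemmas, $t\le k\le n-t$ and
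$$X=X_+\oplus(-X_-),$$
where $X_+$ and $X_-$ are positive semidefinite of orders $k$ and $n-k$, with eigenvalue lists $p$ and $q$. For $i\in[t]$ put
$$\lo p_i=p_{k-t+i},\qquad \up p_i=p_i,\qquad \lo q_i=q_{n-k-t+i},\qquad \up q_i=q_i .$$
This agrees with \eqref{boxes} when $X$ has the eigenvalues $a_j-x$. We write $S_E$ for the compression of a matrix $S$ to a subspace $E$. The next lemma adapts the Hersch--Zwahlen method (see \cite{Fu}).

\begin{lemma}\label{det}
Let $V$ be an $n\times t$ isometry with $V^*XV=0$, and let $S=V^*X^2V$. There are complete flags $F^1,\dots,F^4$ in $\C^t$ such that
\begin{align}
\det S_E&\ge\prod_{i\in I}\lo p_i\prod_{j\in J}\lo q_j
&&\text{for } E\in\Omega_I(F^1)\cap\Omega_J(F^2),\label{low}\\
\det S_E&\le\prod_{i\in I}\up p_{t+1-i}\prod_{j\in J}\up q_{t+1-j}
&&\text{for } E\in\Omega_I(F^3)\cap\Omega_J(F^4).\label{upp}
\end{align}
\end{lemma}

\begin{proof}
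Write $V=\binom{V_+}{V_-}$, and let $e_1,\dots,e_k$ be orthonormal eigenvectors of $X_+$ belonging to $p_1,\dots,p_k$. Choose $F^1$ and $F^3$ so that
$$V_+F^1_i\subset\operatorname{span}(e_1,\dots,e_{k-t+i}),\qquad
V_+F^3_i\subset\operatorname{span}(e_{t+1-i},\dots,e_k).$$
This is possible because both spans increase with $i$ and have codimension $t-i$. Define $F^2$ and $F^4$ in the same way from $X_-$ and $V_-$.

Let the columns of $Z$ be a basis of $E$, let $I=\{i_1<\dots<i_m\}$, and put
$$Z_\pm=V_\pm Z,\qquad G_\pm=Z_\pm^*Z_\pm,\qquad M_\pm=Z_\pm^*X_\pm^2Z_\pm .$$
Then $\det S_E=\det(M_++M_-)/\det(G_++G_-)$. Since $V^*XV=0$, the matrices $Z_+^*X_+Z_+$ and $Z_-^*X_-Z_-$ are equal; call them $R$.

Suppose that $R\xi=0$ for some $\xi\ne0$. Then $X_\pm Z_\pm\xi=0$, so $\det S_E=0$ and \eqref{upp} holds. One of the vectors $Z_\pm\xi$ is nonzero, say $Z_+\xi$. In the situation of \eqref{low} we have $E\subset F^1_{i_m}$, so $Z_+\xi$ is a null vector of $X_+$ in the span of $e_1,\dots,e_{k-t+i_m}$. Thus $\lo p_{i_m}=0$, and \eqref{low} holds too.

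Otherwise choose $Z$ so that $R=\Id$. The Gram matrix of $(Z_\pm,\;X_\pm Z_\pm)$ is $\left(\begin{smallmatrix}G_\pm&\Id\\ \Id&M_\pm\end{smallmatrix}\right)$. Hence $G_\pm$ and $M_\pm$ are positive definite, $M_\pm\ge G_\pm^{-1}$ and $G_\pm\ge M_\pm^{-1}$. Using the identity $B^{-1}+C^{-1}=B^{-1}(B+C)C^{-1}$, we get
\begin{equation}\label{sand}
\frac1{\det G_+\det G_-}\le\det S_E\le\det M_+\det M_- .
\end{equation}
If $Z\xi\in F^1_{i_r}$, then $\lo p_{i_r}\,\xi^*G_+\xi\le\xi^*R\xi=|\xi|^2$. When $E\in\Omega_I(F^1)$, such vectors $\xi$ form a space of dimension at least $r$. By the minimax principle, the $r$th smallest eigenvalue of $G_+$, multiplied by $\lo p_{i_r}$, is at most $1$. Therefore $\det G_+\prod_{i\in I}\lo p_i\le1$.

Similarly, $Z\xi\in F^3_{i_r}$ implies $\xi^*M_+\xi\le\up p_{t+1-i_r}|\xi|^2$, so that $\det M_+\le\prod_{i\in I}\up p_{t+1-i}$ when $E\in\Omega_I(F^3)$. The same estimates hold for $G_-$ and $M_-$, and \eqref{sand} completes the proof.
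\end{proof}

We now introduce the deformation. Suppose that $X_+$ and $X_-$ are positive definite. Let $\cW$ be the compact manifold of pairs $W=(W_+,W_-)$ of isometries of sizes $k\times t$ and $(n-k)\times t$. For $0\le\theta\le1$ define positive definite matrices
\begin{align*}
M_\theta(W)&=W_+^*X_+W_++\theta\,W_-^*X_-W_-,\\
G_\theta(W)&=W_-^*X_-^{-1}W_-+\theta\,W_+^*X_+^{-1}W_+,
\end{align*}
and put $s_\theta(W)=\eig\bigl(G_\theta(W)^{-1}M_\theta(W)\bigr)$. This is a smooth function of $(\theta,W)$ wherever its entries are distinct. The point of the next lemma is that the relation \eqref{wall} does not involve $\theta$.

\begin{lemma}\label{crit}
Let $X_\pm$ be positive definite and $0\le\theta\le1$, and suppose that $s=s_\theta(W)$ has distinct entries. Let $c\in\R^t$, and suppose that $W$ is a critical point of the function $\sum_ic_i\log(s_\theta)_i$ on $\cW$. If $\gamma\ne0$ and $K=\{i:c_i=\gamma\}$ is nonempty, then
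\begin{equation}\label{wall}
\prod_{i\in K}s_i=\prod_{i\in I}p_i\prod_{j\in J}q_j
\end{equation}
for some $I\subset[k]$ and $J\subset[n-k]$ of the same size as $K$.
\end{lemma}

\begin{proof}
Put $\Sigma=\diag(s)$ and $C=\diag(c)$. Choose an invertible $T$ with $T^*G_\theta T=\Id$ and $T^*M_\theta T=\Sigma$, and let $U_\pm=W_\pm T$. Then
\begin{equation}\label{norm}
\begin{gathered}
U_+^*U_+=U_-^*U_-=T^*T,\qquad U_+^*X_+U_++\theta\,U_-^*X_-U_-=\Sigma,\\
U_-^*X_-^{-1}U_-+\theta\,U_+^*X_+^{-1}U_+=\Id .
\end{gathered}
\end{equation}
By first order perturbation theory for simple eigenvalues, the differential of our function is
$$\tr\bigl(dM_\theta\,TC\Sigma^{-1}T^*-dG_\theta\,TCT^*\bigr).$$
With respect to the real inner product $\operatorname{Re}\tr(B^*B')$, the normal space to the manifold of isometries at $W_\pm$ consists of the matrices $W_\pm H$ with $H$ Hermitian. So the gradients with respect to $W_+$ and $W_-$ have this form. Multiplying them on the right by $(T^*)^{-1}$, we find Hermitian matrices $H_\pm$ such that
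\begin{align}
X_+U_+C\Sigma^{-1}-\theta X_+^{-1}U_+C&=U_+H_+,\label{e1}\\
X_-^{-1}U_-C-\theta X_-U_-C\Sigma^{-1}&=U_-H_-.\label{e2}
\end{align}
Multiply \eqref{e1} on the left by $U_+^*$ and \eqref{e2} by $U_-^*$, and subtract. By \eqref{norm}, $T^*T(H_+-H_-)=\Sigma C\Sigma^{-1}-C=0$. Write $H=H_+=H_-$. Next, multiply \eqref{e1} by $U_+^*X_+$ and \eqref{e2} by $\theta U_-^*X_-$, and add. This gives
$$DC=\Sigma H\Sigma,\qquad\text{where } D=U_+^*X_+^2U_+-\theta^2U_-^*X_-^2U_- .$$
The matrices $D$, $C$ and $DC$ are Hermitian, so $D$ commutes with $C$. Hence so does $H=\Sigma^{-1}DC\Sigma^{-1}$.

Let $m=|K|$. Let $Z_\pm$ consist of the columns of $U_\pm$ with indices in $K$; these matrices have rank $m$. Let $\Sigma_K$ and $H_K$ be the principal submatrices on $K$, and put $B=\gamma^{-1}H_K\Sigma_K$. Since $H$ commutes with $C$, equations \eqref{e1} and \eqref{e2} restrict to
\begin{equation}\label{e3}
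X_+Z_+-\theta X_+^{-1}Z_+\Sigma_K=Z_+B,\qquad
X_-^{-1}Z_-\Sigma_K-\theta X_-Z_-=Z_-B .
\end{equation}

If $\theta=0$, the range of $Z_\pm$ is invariant under $X_\pm$. Taking determinants of the restrictions gives $\det B=\prod_Ip_i$ and $\det B/\det\Sigma_K=\prod_Jq_j^{-1}$, which proves \eqref{wall}.

If $\theta>0$, put $\Xi=X_+\oplus(-\theta X_-)$ and $Z=\binom{Z_+}{Z_-}$. Then \eqref{e3} says that $\Xi^2Z=\Xi ZB+\theta Z\Sigma_K$, that is,
$$\Xi\,(Z,\;\Xi Z)=(Z,\;\Xi Z)\begin{pmatrix}0&\theta\Sigma_K\\ \Id&B\end{pmatrix}.$$
By \eqref{norm}, the Gram matrix of $(Z,\;\Xi Z)$ for the indefinite form $\Id\oplus(-\Id)=\operatorname{sgn}\Xi$ has the shape $\left(\begin{smallmatrix}0&\Sigma_K\\ \Sigma_K&*\end{smallmatrix}\right)$. It is nonsingular, with $m$ positive and $m$ negative eigenvalues. Thus the columns of $(Z,\;\Xi Z)$ form a basis of an invariant subspace on which $\Xi$ has $m$ positive and $m$ negative eigenvalues. The absolute value of the determinant of this restriction is therefore
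$$\theta^m\prod_{i\in I}p_i\prod_{j\in J}q_j=\theta^m\det\Sigma_K ,$$
and \eqref{wall} follows.
\end{proof}

\begin{lemma}\label{exist}
Let $X_\pm$ be positive semidefinite, and let $P,Q$ satisfy \eqref{PQ}. Then there is an $n\times t$ isometry $V$ with $V^*XV=0$ and $\eig(V^*X^2V)=\eig(PQ)$.
\end{lemma}

\begin{proof}
Adding $\varepsilon\Id$ to $X_+,X_-,P,Q$ preserves \eqref{PQ}, and the isometries form a compact set. So we may assume that $X_\pm$ are positive definite. Apply Lemma \ref{known}(iii) to $X_+$ and $X_-^{-1}$. It shows that, as $W$ runs over $\cW$, the pair $(M_0(W),\,G_0(W)^{-1})$ runs over all pairs $(P,Q)$ satisfying \eqref{PQ}. Thus $s_0(\cW)$ is the set of all the lists $\eig(PQ)$. On the other hand,
$$V=\begin{pmatrix}X_+^{-1/2}W_+\\ X_-^{-1/2}W_-\end{pmatrix}G_1(W)^{-1/2}$$
is an isometry with $V^*XV=0$ and $\eig(V^*X^2V)=s_1(W)$. It is therefore enough to prove that
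\begin{equation}\label{incl}
s_0(\cW)\subset s_1(\cW).
\end{equation}
As $\cW$ is compact, \eqref{incl} is preserved when $X_\pm$ converge to positive definite limits. So we may also assume that $p$ and $q$ are strictly decreasing.

If $n>2t$, let $\mathcal A=\R^t$. If $n=2t$, let $\mathcal A$ be the hyperplane on which the sum of the coordinates is $\log(\det X_+\det X_-)$. In both cases $\log s_\theta$ takes its values in $\mathcal A$. Indeed, for $n=2t$ the matrices $W_\pm$ are unitary, and
$$G_\theta=(W_-^*X_-^{-1}W_-)\,M_\theta\,(W_+^*X_+^{-1}W_+).$$
Call $s$ \emph{generic} if its entries are distinct and it satisfies no relation \eqref{wall} with $1\le|K|=|I|=|J|<n/2$.

\emph{Step 1. Every generic $s\in s_0(\cW)$ belongs to $s_1(\cW)$.}
Suppose that $s_\theta(W)=s$. We claim that $\log s_\theta:\cW\to\mathcal A$ is a submersion at $W$. If not, $W$ is a critical point as in Lemma \ref{crit} for some $c\ne0$, and $c$ can be taken nonconstant when $n=2t$. In both cases $c$ takes some nonzero value on a set $K$ with $1\le|K|<n/2$. Then \eqref{wall} contradicts the assumption that $s$ is generic.

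By the implicit function theorem, the set $\{\theta\in[0,1]:s\in s_\theta(\cW)\}$ is open in $[0,1]$. It is closed because $\cW$ is compact, and it contains $0$. Hence it contains $1$.

\emph{Step 2. Generic points are dense in $s_0(\cW)$.}
By Lemma \ref{known}(ii), the set $\Pi=\log s_0(\cW)$ consists of the lists $\eig(H_1+H_2)$ with
$$\log\lo p\le\eig(H_1)\le\log\up p,\qquad \log\lo q\le\eig(H_2)\le\log\up q .$$
By Lemma \ref{known}(i), with the fourth matrix equal to zero, $\Pi$ is convex. Let $\delta_1,\dots,\delta_t$ be the standard basis of $\R^t$. The choice $H_1=\diag(\log\up p)$, $H_2=\diag(\log\up q)$ gives a strictly decreasing point $h\in\Pi$. A small rotation of $H_2$ in the coordinate plane $(i,i+1)$ gives a point $h-\varepsilon(\delta_i-\delta_{i+1})\in\Pi$ with $\varepsilon>0$. If $n>2t$, then $\lo p_t<\up p_t$ or $\lo q_t<\up q_t$, and lowering the last diagonal entry of $H_1$ or $H_2$ gives a point $h-\varepsilon\delta_t\in\Pi$.

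So the convex set $\Pi$ has nonempty interior in $\mathcal A$. The logarithms of the nongeneric points lie in finitely many hyperplanes, none of which contains $\mathcal A$. This proves Step 2.

Since $s_1(\cW)$ is closed, the two steps give \eqref{incl}.
\end{proof}

We can now prove the results of Section 2. Below, $\lo u,\up u,\lo v,\up v$ denote the vectors \eqref{boxes} formed from $(b,y,l)$ in place of $(a,x,k)$. With this notation, \eqref{A} and \eqref{B} are exactly \eqref{mi}.

\begin{proof}[Proof of Theorem {\rm\ref{main}}]
Let $\lambda\in\Lambda_t(a,b)$, and take a corresponding matrix $A$ and an $n\times t$ isometry $V$ with $AV=\lambda V$. Put $X=\Re_A-x\Id$ and $Y=\Im_A-y\Id$. By Lemma \ref{glue}(i),
$$V^*XV=V^*YV=0,\qquad S:=V^*X^2V=V^*Y^2V .$$
The first two identities and Lemma \ref{known}(iii) place $\lambda$ in the stated rectangle.

Apply Lemma \ref{det} to $X$ with the index $k$ and to $Y$ with the index $l$, each in its own eigenbasis. Let $\bI\in\cH_t$. Take the flags $F^1,F^2$ given by $X$ and the flags $F^3,F^4$ given by $Y$, and choose $E\in\bigcap_\nu\Omega_{I_\nu}(F^\nu)$. By \eqref{low} and \eqref{upp}, $\det S_E$ is at least the left side of \eqref{A} and at most its right side. Exchanging $X$ and $Y$ gives \eqref{B}.

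Conversely, assume \eqref{A} and \eqref{B}. By Lemma \ref{mult} there is a vector $s\in\mathcal P_k(a,x)\cap\mathcal P_l(b,y)$. Put $X=\diag(a)-x\Id$ and $Y=\diag(b)-y\Id$. Lemma \ref{exist} gives isometries $V,V'$ with
$$V^*XV=V'^*YV'=0,\qquad \eig(V^*X^2V)=\eig(V'^*Y^2V')=s .$$
By Lemma \ref{glue}(ii) there is a unitary $U$ such that $A=\lambda\Id+X+\ii U^*YU$ satisfies $AV=\lambda V$. Its Hermitian parts have the eigenvalue lists $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{comm}}]
If $AV=\lambda V$, then $(A-\lambda\Id)^*V=2XV$, where $X=\Re_A-x\Id$. The self-commutator does not change when a scalar is subtracted from $A$, so
$$V^*(AA^*-A^*A)V=4\,V^*X^2V=4S .$$
Thus the construction in the preceding proof shows that (2) implies (1).

Assume (1), so that $s=\eig(S)$. Let $F$ and $F'$ be the flags spanned by eigenvectors of $S$ in decreasing and in increasing order of the eigenvalues. By the minimax principle,
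$$\det S_E\ge\prod_{i\in I}s_i\quad\text{on }\Omega_I(F),\qquad
\det S_E\le\prod_{i\in I}s_{t+1-i}\quad\text{on }\Omega_I(F').$$
Combine these bounds with Lemma \ref{det} for $X$, choosing the remaining flag arbitrarily. We obtain \eqref{mi} with $s$ in place of $\lo u,\up u$ and with $(1,\dots,1)$ in place of $\lo v,\up v$. In Lemma \ref{mult} we then have $Q'=\Id$ and $\eig(PQ)=\eig(P')=s$. Hence $s\in\mathcal P_k(a,x)$. The same argument for $\Im_A-y\Id$ gives $s\in\mathcal P_l(b,y)$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{large}}]
Let $\lambda=x+\ii y$. If $\dim\ker(A-\lambda\Id)\ge t$, then the kernels of $A-\lambda\Id$ and of its adjoint have a common subspace of dimension $d=2t-n$. This subspace reduces $A$. So $A$ is unitarily similar to $\lambda\Id_d\oplus A'$, where $A'$ has order $2(n-t)$ and $\dim\ker(A'-\lambda\Id)\ge t-d=n-t$. This proves necessity. The same direct sum proves sufficiency.
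\end{proof}

\begin{proof}[Proof of Corollary {\rm\ref{circles}}]
Put $N'=U^*NU$, $X=f(M)/w_1$, $Y=f(N)/w_2$ and $w=-w_2/w_1$. The two lines are different, so $w$ is not real. We have
$$w_1(X+wU^*YU)=f(M)-f(N')=(\omega-\zeta)(M-\omega\Id)^{-1}(N'-M)(N'-\omega\Id)^{-1}.$$
Hence $\rank(M-N')=\rank(X+wU^*YU)$. By Lemma \ref{glue}, the least value of this rank over all $U$ does not change when $w$ is replaced by $\ii$.
\end{proof}

\begin{remark}
The Horn quadruples of size one are $(\{t-r_1\},\dots,\{t-r_4\})$ with $r_\nu\ge0$ and $r_1+r_2+r_3+r_4\le t-1$. For these, \eqref{A} reads
$$(a_{k-r_1}-x)(x-a_{k+1+r_2})\le(b_{1+r_3}-y)(y-b_{n-r_4}).$$
For $t=1$ this inequality and its counterpart \eqref{B} are Wielandt's theorem \cite{Wi}. For $t\ge2$ such hyperbolas are not enough. Take $t=2$, $a=(4,1,-1,-4)$ and $b=(3,1,-1,-3)$. The origin satisfies all inequalities of size one strictly. But the quadruple of size two confines $\Lambda_2(a,b)$ to the quartic curve
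$$(16-x^2)(1-x^2)=(9-y^2)(1-y^2),$$
which misses the origin.

More generally, let $p,q,s\in\R^t$ be positive and decreasing, and take
$$a=(p_1,\dots,p_t,-q_t,\dots,-q_1),\qquad b=(s_1,\dots,s_t,-1,\dots,-1).$$
By Theorem \ref{comm}, $0\in\Lambda_t(a,b)$ if and only if $s$ is the spectrum of a product of positive definite matrices with spectra $p$ and $q$. By Lemma \ref{known}(ii), any description of $\Lambda_t$ must therefore include a solution of Horn's problem of order $t$. Horn inequalities were known to govern the singular values of an unrestricted off-diagonal block of a Hermitian matrix \cite{FFLP}. There they are linear in the eigenvalues; here a diagonal block is scalar, and they become multiplicative.
\end{remark}

\begin{remark}
The lists $a$ and $b$ determine $\tr A$ and the Frobenius norm $\|A\|$. Since $\Lambda_t(a,b)$ is exact, it lies in every inclusion region that depends only on $n$, $t$ and these data. In particular it lies in the disc
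$$\Bigl|\lambda-\frac{\tr A}{n}\Bigr|^2\le\frac{n-t}{nt}\Bigl(\|A\|^2-\frac{|\tr A|^2}{n}\Bigr)$$
of \cite{WS,Ch}. The smaller disc in \cite[Theorem 2.1]{Ch} also uses $\|AA^*-A^*A\|$, which $a$ and $b$ do not determine, so for an individual matrix the two results can be used together. Our theorems concern the geometric multiplicity of one eigenvalue. They do not settle the corresponding question for algebraic multiplicity, or for sums of normal matrices with arbitrary spectra.
\end{remark}

\end{document}
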